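\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\title{Caching Networks with Weak Recommendations: Minimax Regret under Overlapping Coverage and the Limit of Efficient Uncoded Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic caching policies use recommendations as predictions of the next request. On a bounded-degree network with $J$ caches of size $C$, their regret bounds have order $\sqrt{JC(1-\rho)T}$ when a fraction $\rho$ of the predictions is right. A predictor that is usually wrong thus improves only the constant. We show that such a predictor can remove the cache size from the leading term. We assume free cache updates, and that each request, whichever it is, appears with probability at least $\rho$ in a list of $K\le C$ recommendations. One policy, which does not know $\rho$, then has regret $O(\sqrt{\Lambda KT/\rho}+\Lambda C/\rho)$ on every bipartite network with $\Lambda$ links. It is optimal on every bounded-degree network in which each cache partially overlaps another. There, for cache hits, $\rho\le1/2$, $T\ge JC$ and a large enough library, the minimax regret is $\Theta(\min\{\sqrt{JCT},\sqrt{JKT/\rho}+JC/\rho\})$, with or without coding. For uncoded caching this policy is not efficient, and we determine what efficient policies can do. If the best static placement has hit ratio $h$, polynomial time suffices for hit ratio $\rho+(1-\rho)(1-1/e)h$, up to $K/C$ and a vanishing term. On general networks no constant improvement is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
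\end{abstract}

\section{Introduction}

\textbf{Motivation}. In an edge caching network, users reach several small caches whose coverage areas overlap \cite{femto}. Online learning gives policies for such networks that compete with the best static placement under arbitrary requests. For $J$ caches of size $C$ and bounded degrees, the regret after $T$ requests has order $\sqrt{JCT}$ \cite{paschos,bsca,bbs}. If files must be stored whole, the static problem is NP-hard, and the known efficient policies compete with a fraction $1-1/e$ of the optimum, or slightly more at small degree \cite{leadcache}.

Mhaisen, Iosifidis and Leith \cite{source,journal} proposed to use a platform's recommendations as predictions. With $E$ wrong predictions, their optimistic policy has regret of order $\sqrt{JCE}$. They named uncoded caching as the most promising next step. The sequel \cite{discrete} treated that case, with the factor $1-1/e$ for networks, and proved that $\sqrt{CE}$ is the best bound in terms of $E$ for one cache. Batched requests were studied in \cite{batched}.

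These bounds reward predictors that are nearly always right. Guessing one file from a large library is hard, however, and a predictor that succeeds once in ten trials lowers $\sqrt{JCE}$ by only five percent. The network experiments of \cite{source} suggest a more informative model: each prediction is right with probability $\rho$. We ask \emph{how much such weak recommendations are worth to a caching network}, both for regret and for computation.

\textbf{Contributions}. We assume that the recommendations have \emph{recall} $\rho$. This means that, given the past and the next request, that request is on the recommendation list with probability at least $\rho$. Everything else is adversarial. Lists have $K\le C$ entries, and cache updates are free, as in \cite{source}.

Our policy rests on a comparison of two effects. Making room for the list costs a fraction $K/C$ of the hits, and it removes a fraction $\rho$ of the misses. So either the list pays for the entire learning cost, or misses are rare. In the second case a learner whose regret scales with its misses has little regret to begin with. We construct such a learner for coded and uncoded networks, with no dependence on the library size.

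The matching lower bound comes from overlap between caches. A file that is popular in the common area of two caches must be kept in one of them. The network must still learn \emph{which} one, and recommendations can be useless for this choice.

Hints have reduced regret below $\sqrt T$ on curved decision sets \cite{dekel,imperfect}, and when the learner may compare actions of its choice before playing \cite{probes,noisyprobes}. From these works we take the idea that a gain from hints can cancel the learning cost. Our hints are not chosen by the learner, may be mostly wrong, and concern a polytope. Randomly corrupted advice has also been studied for the competitive ratio of paging \cite{guidance}. The two-expert structure of our policy comes from \cite{source}.

Our results are as follows.

$\bullet$ On every bipartite network with $\Lambda$ links, one policy has regret $O(\sqrt{\Lambda KT/\rho}+\Lambda C/\rho)$ without knowing $\rho$ or $T$. Its regret is $O(\sqrt{\Lambda CE}+1)$ for arbitrary lists with $E$ failures (Theorem \ref{th:upper}).

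$\bullet$ These bounds give the minimax regret for cache hits on every bounded-degree network in which each cache partially overlaps another, when $\rho\le1/2$, $T\ge JC$ and the library is large enough (Theorem \ref{th:lower}, Corollary \ref{cor}).

$\bullet$ For uncoded caching on general networks, we find the best hit ratio that polynomial time can guarantee, up to $K/C$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $K/C\to0$, the approximation factor rises from $1-1/e$ to $1-(1-\rho)/e$ (Theorem \ref{th:eff}).

\section{System Model and Problem Statement}

\subsection{Model Preliminaries}

\textbf{Network}. There are $J$ caches, $I$ user locations and $N$ files. Location $i$ is linked to a nonempty set $\mathcal J_i$ of caches. We write $\Lambda=\sum_i|\mathcal J_i|$ for the number of links, and $d$ for the largest degree of a cache or location. Hence $\Lambda\le dJ$.

\textbf{Requests}. Slot $t=1,\dots,T$ has one request $q_t=(n,i)$, for file $n$ at location $i$. It may depend on the history $\mathcal H_{t-1}$ of all earlier requests, lists and decisions.

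\textbf{Recommendations}. Before the policy acts in slot $t$, it sees a possibly empty list $\mathcal S_t$ of requests. For every cache, at most $K$ listed requests come from locations linked to that cache, where $1\le K\le C$. This holds for a list of $K$ entries. It also holds if each location has its own $K/d$ recommendations, so we need not predict who asks next. The lists have \emph{recall} $\rho$ if, almost surely,
\begin{equation}\label{eq:recall}
\Pr(q_t\in\mathcal S_t\mid\mathcal H_{t-1},q_t)\ge\rho\quad\text{for all }t.
\end{equation}
Arbitrary lists have recall $0$. Let $E_T$ count the slots with $q_t\notin\mathcal S_t$. Then $\E E_T\le(1-\rho)T$.

\textbf{Caching}. The capacity $C\le N$ is an integer. A \emph{coded} placement is a vector $y\in[0,1]^{N\times J}$ with $\sum_ny_{nj}\le C$ for all $j$. An \emph{uncoded} placement also has entries in $\{0,1\}$. A policy chooses $y_t$ from $\mathcal H_{t-1}$, $\mathcal S_t$ and fresh random bits. These bits are independent of $(q_t,\mathcal S_t)$ given $\mathcal H_{t-1}$.

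\textbf{Routing}. Each link has known weights $w_{nij}\in(0,1]$. The utility of request $q=(n,i)$ is
\[
f_q(y)=\max\Big\{\sum_{j\in\mathcal J_i}w_{nij}z_j:\ 0\le z_j\le y_{nj},\ \sum_{j\in\mathcal J_i}z_j\le1\Big\}.
\]
This is the utility of \cite{source} when each possible request is assigned its best routing. With \emph{unit weights} it counts cache hits: $f_q(y)=\min\{1,\sum_{j\in\mathcal J_i}y_{nj}\}$.

\subsection{Problem Statement}

\textbf{Misses}. Put $w_q=\max_{j\in\mathcal J_i}w_{nij}$. The \emph{miss} $\ell_q(y)=w_q-f_q(y)$ is convex in $y$ and lies in $[0,w_q]$.

\textbf{Benchmark}. The regret of a policy is
\[
R_T=\sum_{t=1}^T\ell_{q_t}(y_t)-L^\star,\qquad L^\star=\min_y\sum_{t=1}^T\ell_{q_t}(y).
\]
In the coded problem both $y_t$ and $y$ are coded. In the uncoded problem both are uncoded. The minimax regret $R^\star_T$ is the infimum, over policies, of the supremum of $\E R_T$ over all request and list processes with parameters $K$ and $\rho$.

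\section{Bipartite Caching with Weak Recommendations}\label{sec:upper}

We use the following learner twice. Let $\mathcal M\subset\mathbb R^D_{\ge0}$ be a compact convex set containing a strictly positive vector $v$, and put
\[
\psi(s)=\sum_{k=1}^D\big(s_k\ln(s_k/v_k)-s_k+v_k\big)\ge0.
\]
The loss vectors $g_t\in[0,1]^D$ satisfy $g_t^\top s\le1$ on $\mathcal M$. Write $g_{1:t}=\sum_{\tau\le t}g_\tau$ and $\hat L_t=\sum_{\tau\le t}g_\tau^\top s_\tau$. Given $A\ge1$, the learner plays
\begin{equation}\label{eq:ftrl}
s_t=\arg\min_{s\in\mathcal M}\big\{g_{1:t-1}^\top s+\beta_t\psi(s)\big\},
\end{equation}
where $\beta_t=\sqrt{(1+\hat L_{t-1})/A}$. This is entropic regularization of components \cite{koolen} with self-confident tuning \cite{auer}. We include the standard analysis for completeness.

\begin{lemma}\label{lem:small}
If $s\in\mathcal M$ has $\psi(s)\le A$ and $L=g_{1:T}^\top s$, then $\hat L_T\le L+2\sqrt{AL}+5A$.
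\end{lemma}
\begin{proof}
Let $\Phi_t(\beta)=\min_{s'\in\mathcal M}\{g_{1:t}^\top s'+\beta\psi(s')\}$. It is nondecreasing in $\beta$, and $\Phi_0=0$. The point $s_t$ is strictly positive, since $v\in\mathcal M$ and $\psi$ has infinite slope at zero. By first-order optimality, the objective in \eqref{eq:ftrl} exceeds its minimum by at least $\beta_t$ times the Bregman divergence of $\psi$ from $s_t$. Adding $g_t^\top s'$ and minimizing over each coordinate separately gives
\begin{align*}
\Phi_t(\beta_t)-\Phi_{t-1}(\beta_t)&\ge\sum_k\beta_ts_{t,k}\big(1-e^{-g_{t,k}/\beta_t}\big)\\
&\ge\Big(1-\frac1{2\beta_t}\Big)g_t^\top s_t.
\end{align*}
The last step uses $1-e^{-x}\ge x-x^2/2$ and $g_{t,k}^2\le g_{t,k}$. As $\beta_t$ is nondecreasing, summation yields
\[
\hat L_T\le L+\beta_TA+\sum_t\frac{g_t^\top s_t}{2\beta_t}\le L+2\sqrt{A(1+\hat L_T)}.
\]
Here we used $1+\hat L_{t-1}\ge\hat L_t$ and $\sum_t(\hat L_t-\hat L_{t-1})/\sqrt{\hat L_t}\le2\sqrt{\hat L_T}$. Solving gives $\sqrt{1+\hat L_T}\le\sqrt A+\sqrt{A+1+L}$. Substitute this back and use $2+2\sqrt2<5$.
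\end{proof}

\textbf{The pessimistic expert}. We run \eqref{eq:ftrl} on miss vectors, with one coordinate for each possible request. Let $\mathcal M$ consist of the vectors $s$ for which some random placement $y$, coded or uncoded as required, satisfies
\[
\E\ell_q(y)\le s_q\le w_q\quad\text{for all }q.
\]
This set is compact and convex. In the coded problem $y$ can be taken deterministic, by convexity of $\ell_q$. Let $v=(w_q)_q$, the miss vector of the empty placement, and let $g_t$ be the indicator vector of $q_t$.

For $s_q\le w_q$, the $q$th term of $\psi$ is at most $w_q-s_q$. Thus every placement $y$ satisfies
\begin{equation}\label{eq:range}
\psi\big((\ell_q(y))_q\big)\le\sum_qf_q(y)\le\sum_i\sum_{j\in\mathcal J_i}\sum_ny_{nj}\le\Lambda C.
\end{equation}
We therefore set $A=\Lambda C$, which does not involve $N$. The expert draws $y_t^{(p)}$ with $\E\ell_q(y_t^{(p)})\le s_{t,q}$ for all $q$. It ignores the lists.

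\textbf{The optimistic expert}. This expert inserts the list into $y_t^{(p)}$. Each listed request is assigned to a linked cache of largest weight. Suppose cache $j$ is assigned $k_j\le K$ requests. In the coded problem, its contents are multiplied by $1-k_j/C$. In the uncoded problem, $k_j$ of its $C$ storage positions are chosen uniformly at random and emptied. The assigned files are then stored in full. The result $y_t^{(o)}$ is feasible, and
\begin{equation}\label{eq:insert}
\begin{aligned}
\ell_q(y_t^{(o)})&=0&&\text{if }q\in\mathcal S_t,\\
\E\big[\ell_q(y_t^{(o)})\mid y_t^{(p)},\mathcal S_t\big]&\le\ell_q(y_t^{(p)})+K/C&&\text{for all }q.
\end{aligned}
\end{equation}
For the second line, take an optimal routing of $q$ under $y_t^{(p)}$. In the coded problem it stays feasible after scaling by $1-K/C$. In the uncoded problem it can use a single copy, which survives with probability at least $1-K/C$.

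\textbf{The meta-learner}. A second copy of \eqref{eq:ftrl} chooses between the experts. It runs on the simplex in $\mathbb R^2$, with $v=(1/2,1/2)$ and $A=1$. Both vertices have $\psi=\ln2\le1$.

\begin{algorithm}[t]
\SetAlgoRefName{XCI}
\caption{Experts Caching with Insertion}
\textbf{Input}: the network, the weights and $C$.\\
\For{$t=1,2,\ldots$}{
Compute $s_t$ by \eqref{eq:ftrl} and draw $y_t^{(p)}$\\
Observe $\mathcal S_t$ and insert it to obtain $y_t^{(o)}$\\
Compute the meta-learner's weights $(u_t^{(p)},u_t^{(o)})$\\
Deploy $y_t^{(p)}$ with probability $u_t^{(p)}$, else $y_t^{(o)}$\\
Observe $q_t$ and pass it to the pessimistic expert\\
Pass $\big(\ell_{q_t}(y_t^{(p)}),\ell_{q_t}(y_t^{(o)})\big)$ to the meta-learner
}
\end{algorithm}

\begin{mdframed}
\begin{theorem}\label{th:upper}
Consider any network, coded or uncoded, and lists with $K\le C$ and recall $\rho\in[0,1]$. Put $A=\Lambda C$, $\bar L=\E L^\star$ and $\bar E=\E E_T$. Algorithm XCI satisfies
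\begin{align}
\E R_T&\le4\sqrt{A\bar L}+15A-\big(\rho\bar L-K\bar E/C\big)^+,\label{eq:master}\\
\E R_T&\le19\sqrt{A\bar E}+5.\label{eq:robust}
\end{align}
If $\rho>0$, it also satisfies
\begin{equation}\label{eq:main}
\E R_T\le4\sqrt{\frac{\Lambda K(1-\rho)T}{\rho}}+\frac{19\Lambda C}{\rho}.
\end{equation}
\end{theorem}
\end{mdframed}

\begin{proof}
Let $L^{(p)}$ and $L^{(o)}$ be the \emph{expected} total misses of the two experts, and let $L^{\min}$ be the smaller one. Apply Lemma \ref{lem:small} to the meta-learner. Since $x+2\sqrt x$ is increasing and concave, taking expectations gives
\begin{equation}\label{eq:meta}
\E\sum_t\ell_{q_t}(y_t)\le L^{\min}+2\sqrt{L^{\min}}+5.
\end{equation}
Likewise, Lemma \ref{lem:small} and \eqref{eq:range} give
\[
L^{(p)}\le B:=\bar L+2\sqrt{A\bar L}+5A.
\]

Given $\mathcal H_{t-1}$, the placement $y_t^{(p)}$ is independent of $(q_t,\mathcal S_t)$. So \eqref{eq:recall} implies
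\begin{equation}\label{eq:use}
\E\big[\mathbf 1\{q_t\notin\mathcal S_t\}\ell_{q_t}(y_t^{(p)})\big]\le(1-\rho)\,\E\ell_{q_t}(y_t^{(p)}).
\end{equation}
Put $X=K\bar E/C$. Combining \eqref{eq:insert} with \eqref{eq:use}, we get
\begin{equation}\label{eq:opt}
L^{(o)}\le(1-\rho)L^{(p)}+X,\qquad L^{(o)}\le\bar E.
\end{equation}
Hence $L^{\min}\le B-(\rho B-X)^+\le B-(\rho\bar L-X)^+$. Also $\sqrt B\le\sqrt{\bar L}+\sqrt{5A}$, so $2\sqrt{L^{\min}}+5\le2\sqrt{A\bar L}+10A$. Substituting into \eqref{eq:meta} and subtracting $\bar L$ proves \eqref{eq:master}.

For \eqref{eq:main}, let $x=(\bar L-X/\rho)^+$. Then $\sqrt{\bar L}\le\sqrt{X/\rho}+\sqrt x$ and $4\sqrt{Ax}-\rho x\le4A/\rho$. By \eqref{eq:master},
\[
\E R_T\le4\sqrt{AX/\rho}+4A/\rho+15A.
\]
Finally, $AX=\Lambda K\bar E\le\Lambda K(1-\rho)T$.

For \eqref{eq:robust}, note that \eqref{eq:meta} and \eqref{eq:opt} give $\E R_T\le\bar E-\bar L+2\sqrt{\bar E}+5$. This suffices if $\bar E\le\max\{\bar L,A\}$. Otherwise \eqref{eq:master} gives $\E R_T\le19\sqrt{A\bar E}$.
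\end{proof}

\textbf{Discussion}. The leading term of \eqref{eq:main} contains neither $C$ nor $N$. Bound \eqref{eq:robust} needs no assumption on the lists, and at bounded degree it recovers the order of the guarantee in \cite{source}. By \eqref{eq:master}, the regret is negative and linear in $T$ once the benchmark's miss rate exceeds $K(1-\rho)/(\rho C)$ by a fixed margin.

The optimistic expert of \cite{source} looks at the prediction alone. Ours keeps nearly all that the pessimistic expert has learned, so it is useful even when most predictions fail.

For coded caching, each slot requires a convex program with $O(NIJ)$ variables. For uncoded caching, optimizing over $\mathcal M$ is NP-hard, and we return to this in Section \ref{sec:eff}. In dense uncoded networks one can instead run \eqref{eq:ftrl} on the simplex of all placements, with uniform $v$. The same proof then replaces $\Lambda$ by $J\ln(eN/C)$.

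\section{Achievable Regret with Overlapping Caches}\label{sec:lower}

Caches $j_1$ and $j_2$ \emph{cross}, or partially overlap, if there are three locations of the following kinds:
\begin{itemize}
\item $a$ is linked to both caches;
\item $b$ is linked to $j_1$ but not to $j_2$;
\item $c$ is linked to $j_2$ but not to $j_1$.
\end{itemize}
These locations may have other links too. We call $(j_1,j_2,a,b,c)$ a \emph{crossing}, and $\mathcal J_a\cup\mathcal J_b\cup\mathcal J_c$ its \emph{footprint}. A network has no crossing exactly when the coverage sets of any two caches are nested or disjoint.

\begin{mdframed}
\begin{theorem}\label{th:lower}
Suppose the weights are unit, $N\ge3dC$, and the network has $m\ge1$ crossings with pairwise disjoint footprints. The following hold for both the coded and the uncoded problem.

(a) Let $0<\rho<1$, $K\ge2\rho$ and $k=\min\{2C,\lfloor K/(2\rho)\rfloor\}$. If $k(1-\rho)T\ge4dmC^2$, then
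\[
R^\star_T\ge\tfrac18\sqrt{mk(1-\rho)T/d}.
\]

(b) If $0<\rho\le1/2$ and $T\ge JC$, then
\[
R^\star_T\ge\tfrac1{48}\min\big\{\sqrt{mCT},\ mC/\rho\big\}.
\]
\end{theorem}
\end{mdframed}

\begin{proof}
We allow the policy coded placements and give the benchmark uncoded ones, which covers both problems. Our lists have at most $K$ entries in total.

We use one estimate repeatedly. Let $Z$ be a sum of i.i.d.\ symmetric variables in $\{-1,0,1\}$, with $\E Z^2=\mu\ge1$. Then $\E Z^4\le\mu+3\mu^2\le4\mu^2$, and H\"older's inequality gives
\begin{equation}\label{eq:walk}
\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt\mu/2.
\end{equation}

\emph{Part (a): the requests.} Fix a crossing. Give each cache in its footprint a set of $C$ files, disjoint from the sets of the other caches in that footprint. This is possible since $N\ge3dC$. Call the $2C$ files of $j_1$ and $j_2$ the \emph{main} files.

Put $\gamma_j=2$ if cache $j$ is linked to both $b$ and $c$, and $\gamma_j=1$ otherwise. In particular $\gamma_{j_1}=\gamma_{j_2}=1$. The \emph{background requests} are:
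\begin{itemize}
\item each main file at location $a$;
\item for each other cache $j$ in the footprint, each of its files at $b$ and at $c$ if $\gamma_j=2$, and otherwise at one fixed location in $\{a,b,c\}$ linked to $j$.
\end{itemize}
Their number is $H=C\sum_j\gamma_j\le6dC$, where the sum is over the footprint.

Slots are i.i.d.\ and are generated in three steps.
\begin{enumerate}
\item Choose one of the $m$ crossings uniformly, and a uniform set $\mathcal B$ of $k$ of its main files. Call the $2k$ requests in $\mathcal B\times\{b,c\}$ \emph{contested}. Choose a uniform \emph{decoy list} $\mathcal D$ of $\min\{K,2k\}$ contested requests.
\item Independently of $\mathcal D$, draw $q_t$. Each background request has probability $\pi$ and each contested request has probability $(1-\rho)\pi$, where $1/\pi=H+2k(1-\rho)$.
\item If $q_t$ is a background request, show the list $\{q_t\}$ with probability $\rho$. In all other cases show $\mathcal D$.
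\end{enumerate}
A background request is listed with probability $\rho$. A contested one is listed with probability $\min\{1,K/(2k)\}\ge\rho$. So \eqref{eq:recall} holds. As $k\le2C$ and $d\ge2$, the probability of a contested request, given the crossing, is
\begin{equation}\label{eq:p}
p=2k(1-\rho)\pi\ge\frac{k(1-\rho)}{4dC}.
\end{equation}

\emph{The policy's misses.} We claim that every coded placement $y$ has total miss at least $k$ on the $H+2k$ background and contested requests. Set aside the $k$ requests in $\mathcal B\times\{a\}$. Among the remaining $H+k$ requests, each file occurs either at one location only, or exactly at $b$ and $c$. A unit of storage in cache $j$ therefore serves at most $\gamma_j$ of them. Their total utility is at most $C\sum_j\gamma_j=H$, which proves the claim.

Now reveal the crossing, $\mathcal B$ and $\mathcal D$ to the policy. For each of the $H+2k$ requests, the probability that it occurs and $\mathcal D$ is shown equals $(1-\rho)\pi$. Thus the request is uniform when $\mathcal D$ is shown. By the claim, the expected miss in the slot is at least $k(1-\rho)\pi=p/2$. Over the horizon, the policy's expected misses are at least half the expected number of contested requests.

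\emph{The benchmark's misses.} Split the main files of each crossing into $C$ fixed pairs. Store one file of each pair in $j_1$ and the other in $j_2$. Store all other files in their own caches. This serves every background request.

For a pair $(n,n')$, let $Z$ count the requests $(n,b)$ and $(n',c)$, minus the requests $(n,c)$ and $(n',b)$. The better orientation of the pair misses half of its contested requests, less $|Z|/2$. Each slot changes $Z$ by a symmetric sign with probability $p/(mC)$. By \eqref{eq:p} and the condition on $T$,
\[
\E Z^2\ge\mu_0:=\frac{k(1-\rho)T}{4dmC^2}\ge1.
\]
There are $mC$ pairs, so \eqref{eq:walk} gives $\E R_T\ge mC\sqrt{\mu_0}/4$. This is (a).

\emph{Part (b).} At location $b$ of each crossing, use $2|\mathcal J_b|C$ files. Let $M=\sum|\mathcal J_b|C$, summed over the crossings, so that $mC\le M\le JC\le T$. No placement serves more than half of these files at any of these locations. The list is $\{q_t\}$ with probability $\rho$ and is empty otherwise.

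The constructions below may use fewer than $T$ slots. The remaining slots request one fixed file at location $c$ of the first crossing, with correct lists. The benchmark stores that file in $j_2$, which is otherwise unused. These slots cannot reduce the regret.

Suppose $\rho\le1/4$. Let $T'=\min\{T,\lfloor M/(16\rho^2)\rfloor\}\ge M$, and draw $T'$ requests uniformly from the $2M$ possibilities. The policy has at most $(1+\rho)T'/2$ expected hits. The benchmark pairs the files at each location and stores the more requested file of each pair. By \eqref{eq:walk}, it has at least $T'/2+\sqrt{MT'}/4$ expected hits. Since $\rho T'/2\le\sqrt{MT'}/8$,
\[
\E R_T\ge\tfrac18\sqrt{MT'}\ge\tfrac18\min\big\{\sqrt{MT},\ M/(4\sqrt2\rho)\big\}.
\]

Suppose $1/4<\rho\le1/2$. At each location $b$, draw $|\mathcal J_b|C$ independent uniform requests from its files. The benchmark stores them all. The policy's expected miss on each is at least $(1-\rho)/2\ge1/4$. Hence $\E R_T\ge M/4\ge M/(16\rho)$.
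\end{proof}

\begin{mdframed}
\begin{corollary}\label{cor}
Suppose every cache crosses another, the weights are unit, $N\ge3dC$ and $K\le C$. If $0<\rho\le1/2$ and $T\ge JC$, then for coded and uncoded caching
\[
R^\star_T=\Theta_d\Big(\min\Big\{\sqrt{JCT},\ \sqrt{\frac{JKT}{\rho}}+\frac{JC}{\rho}\Big\}\Big).
\]
For any $\rho\in(0,1)$ with $2\le K\le\rho C$, and all sufficiently large $T$,
\[
R^\star_T=\Theta_d\big(\sqrt{JK(1-\rho)T/\rho}\big).
\]
The implied constants depend only on $d$.
\end{corollary}
\end{mdframed}

\begin{proof}
The upper bounds follow from \eqref{eq:robust}, \eqref{eq:main} and $\Lambda\le dJ$.

For the lower bounds, join two caches if they share a location. This graph has degree at most $d^2-1$, so a ball of radius four has at most $d^8$ caches. Greedy selection gives $m\ge J/d^8$ caches at pairwise distance greater than four. Choose a crossing for each of them. Its footprint lies within distance two of that cache, so the footprints are disjoint.

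In Theorem \ref{th:lower}(a) we have $k\ge\min\{2C,K/(4\rho)\}$, which gives the second statement. For the first, note that (b) gives $R^\star_T\ge mC/48$. If the condition on $T$ in (a) fails, the bound in (a) is below $mC/4$, so it still holds up to a factor $12$. Taking the larger of (a) and (b) completes the proof.
\end{proof}

\textbf{Discussion}. Overlap between caches leaves a regret of order $\sqrt{JKT/\rho}$ that no increase in capacity removes. The instance in (a) is i.i.d., so this cost does not rely on nonstationary requests. It also shows that, with $K\ge2$, no recall below one gives bounded regret on these networks.

Condition \eqref{eq:recall} cannot be replaced by average accuracy. Use the uniform requests of part (b) with empty lists for $T'\ge JC$ slots, and then pad with correctly predicted requests. The regret is at least $\sqrt{mCT'}/4$, although only $T'$ predictions fail. This is the mechanism behind the lower bounds of \cite{bbs,discrete}. Recall helps because it prevents the errors from being concentrated on the requests that matter.

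\section{Uncoded Caching in Polynomial Time}\label{sec:eff}

We now take unit weights and allow arbitrary degrees. A policy is \emph{efficient} if it runs in time polynomial in $N$, $I$, $J$ and $T$. Put $\alpha=1-1/e$.

We use Feige's hardness theorem for maximum coverage \cite{feige}, in the form given in \cite{flt,kpv}. For all constants $c_0,\delta>0$, the following problem is NP-hard. The input consists of sets $V_0,\dots,V_{M-1}$ with union $U$, and an integer $k$, which may be assumed larger than any fixed constant. One must distinguish two cases:
\begin{itemize}
\item \textsc{Yes}: some $k$ of the sets cover $U$.
\item \textsc{No}: for every $x\le c_0k$, any $x$ of the sets cover at most a fraction $1-(1-1/k)^x+\delta$ of $U$.
\end{itemize}

\begin{mdframed}
\begin{theorem}\label{th:eff}
(a) Let $hT$ be the expected number of hits of the best uncoded placement in hindsight. For lists with $K\le C$ and recall $\rho$, an efficient uncoded policy that knows neither $\rho$ nor $h$ has expected hit ratio at least
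\[
\max\Big\{\alpha h,\ \rho+(1-\rho)\Big(\alpha h-\frac KC\Big)\Big\}-O\Big(\sqrt{\frac{dJC}T}\Big).
\]

(b) Fix rationals $\rho\in[0,1)$, $h\in(0,1]$ and $\epsilon>0$, an integer $C\ge1$, and a polynomial $P$. Consider all networks with cache size $C$ and horizon $T=P(N+I+J)$. Consider all i.i.d.\ instances with $K=1$ and recall $\rho$ in which some uncoded placement has hit probability at least $h$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient uncoded policy has expected hit ratio at least
\[
\rho+(1-\rho)\alpha h+\epsilon
\]
on all of them.
\end{theorem}
\end{mdframed}

\begin{proof}
\emph{Part (a).} We change only the pessimistic expert of XCI. Run projected online gradient ascent on the coded placements \cite{bsca}. Their diameter is at most $\sqrt{2JC}$ and the supergradients have norm at most $\sqrt d$. The regret against any coded placement is therefore $O(\sqrt{dJCT})$.

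Round each iterate $y$ independently across caches, by systematic sampling with marginals $y_{nj}$ \cite{madow}. Sampling of this kind was used for caching in \cite{leadcache,discrete}. Request $q=(n,i)$ is then a hit with probability
\[
1-\prod_{j\in\mathcal J_i}(1-y_{nj})\ge1-e^{-\sum_{j\in\mathcal J_i}y_{nj}}\ge\alpha f_q(y).
\]
Hence $L^{(p)}\le(1-\alpha h)T+O(\sqrt{dJCT})$. This expert ignores the lists, so \eqref{eq:meta} and \eqref{eq:opt} still hold. Substituting $\bar E\le(1-\rho)T$ into them proves (a).

\emph{Part (b).} Take a coverage instance with $\delta=\epsilon/4$, $e^{-c_0}\le\delta$ and $(1-1/k)^k\ge1/e-\delta$. We build a network using the cyclic shifts of Khot et al.\ \cite{khot}:
\begin{itemize}
\item the caches are $(g,b)\in[k]\times\mathbb Z_M$;
\item the files are $(r,c)\in\mathbb Z_M\times[C]$;
\item the locations are $(r,u)\in\mathbb Z_M\times U$, and $(r,u)$ is linked to $(g,b)$ exactly when $u\in V_{b+r}$.
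\end{itemize}
A \emph{regular} request chooses $(r,c,u)$ uniformly and asks for file $(r,c)$ at location $(r,u)$.

In the \textsc{Yes} case, let $V_{b_1},\dots,V_{b_k}$ cover $U$. Let cache $(g,b)$ store the $C$ files with $r=b_g-b$. Every regular request is then a hit.

In the \textsc{No} case, fix any uncoded placement. A file stored in $x$ caches is served at the elements of a union of at most $x$ sets. Its hit probability is thus at most $1-(1-1/k)^x+\delta$. This remains true for $x>c_0k$, because then $(1-1/k)^x\le\delta$. There are $kMC$ storage positions and $MC$ files, so $x$ is at most $k$ on average. By concavity, a regular request is a hit with probability at most $\alpha+2\delta$.

Now add one location with a cache of its own, and $\lceil C/\delta\rceil$ new files. Each slot has a regular request with probability $h$. Otherwise it asks for a uniform new file at the new location, which is a hit with probability at most $\delta$. Independently, the list is $\{q_t\}$ with probability $\rho$ and is empty otherwise.

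In the \textsc{Yes} case some placement has hit probability at least $h$. In the \textsc{No} case every placement has hit probability at most $\alpha h+2\delta$. An empty list reveals nothing about the request. So in the \textsc{No} case every policy has expected hit ratio at most $\rho+(1-\rho)\alpha h+\epsilon/2$.

A policy with the stated guarantee would therefore have expected hit ratios that differ by at least $\epsilon/2$ in the two cases. The instance has polynomial size and can be simulated. Averaging $O(1/\epsilon^2)$ independent runs distinguishes the cases with probability at least $2/3$.
\end{proof}

\textbf{Discussion}. As $K/C\to0$, the two parts meet at $\rho+(1-\rho)\alpha h$. The ratio of this value to $h$ is smallest at $h=1$, where it equals $1-(1-\rho)/e$. The value exceeds $h$ exactly when
\[
h<h^\star(\rho)=\frac{e\rho}{1+(e-1)\rho}.
\]
Below this threshold, and for small enough $K/C$, an efficient policy eventually beats the optimal static placement, although that placement is NP-hard to find. Above it, regret of the form $\mathrm{poly}(N,I,J)\,T^{1-\eta}$ with $\eta>0$ is impossible for efficient policies on general networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

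\section{Performance Comparison}

We compare guarantees analytically and report no simulations. Take a bounded-degree network with unit weights, $C=10^4$, and one recommendation per slot with recall $\rho=0.1$.

\textbf{Coded Networks}. The bound of \cite{source} has order $\sqrt{JC(1-\rho)T}$. The leading term of \eqref{eq:main} is smaller by a factor of order $\sqrt{\rho C/K}$, which is about $32$ here, apart from the constants in the two bounds. By \eqref{eq:master}, the regret is eventually negative whenever the best static placement misses a fixed fraction above $0.09\%$ of the requests.

\textbf{Uncoded Networks}. The guarantee of \cite{discrete} compares with $63\%$ of the static optimum, whatever the accuracy of the predictions. In this example Theorem \ref{th:eff} eventually beats the full optimum for hit ratios up to $0.23$. With recall $1/2$, it does so for hit ratios up to $0.73$.

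\section{Conclusions}

Recommendations that are usually wrong can still change how a caching network learns. Under the recall condition, they replace the cache size in the leading regret term by the ratio of list length to recall. For $\rho\le1/2$, this rate is optimal on bounded-degree networks in which every cache crosses another. They also raise the hit ratio of efficient uncoded caching, by an amount that we determine up to $K/C$.

We make no claim of optimal regret for networks without crossings, for growing degrees, or for a single recommendation with recall above one half. The policy also relies on free cache updates. Extending it to systems that pay for each prefetched file is a natural next step.

\begin{thebibliography}{99}
\bibitem{femto} K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, 2013.
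\bibitem{paschos} G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, ``Learning to cache with no regrets,'' \emph{INFOCOM}, 2019.
\bibitem{bsca} G. Paschos, A. Destounis, and G. Iosifidis, ``Online convex optimization for caching networks,'' arXiv:2001.06351, 2020.
\bibitem{bbs} R. Bhattacharjee, S. Banerjee, and A. Sinha, ``Fundamental limits of online network-caching,'' arXiv:2003.14085, 2020.
\bibitem{leadcache} D. Paria and A. Sinha, ``LeadCache: Regret-optimal caching in networks,'' \emph{NeurIPS}, 2021.
\bibitem{source} N. Mhaisen, G. Iosifidis, and D. Leith, ``Online caching with optimistic learning,'' arXiv:2202.10590, 2022.
\bibitem{journal} N. Mhaisen, G. Iosifidis, and D. Leith, ``Online caching with no regret: Optimistic learning via recommendations,'' arXiv:2204.09345, 2022.
\bibitem{discrete} N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, ``Optimistic no-regret algorithms for discrete caching,'' arXiv:2208.06414, 2022.
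\bibitem{batched} F. Faticanti and G. Neglia, ``Optimistic online caching for batched requests,'' arXiv:2310.01309, 2023.
\bibitem{dekel} O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet, ``Online learning with a hint,'' \emph{NeurIPS}, 2017.
\bibitem{imperfect} A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit, ``Online learning with imperfect hints,'' \emph{ICML}, 2020.
\bibitem{probes} A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, ``Online learning and bandits with queried hints,'' arXiv:2211.02703, 2022.
\bibitem{noisyprobes} S. Di Gregorio, A. Gupta, S. Leonardi, and M. Russo, ``Online convex optimization with sublinear noisy probes,'' arXiv:2606.14640, 2026.
\bibitem{guidance} J. Dallot, Y. Emek, Y. Gil, M. Pacut, and S. Schmid, ``Online algorithms with unreliable guidance,'' arXiv:2602.20706, 2026.
\bibitem{koolen} W. Koolen, M. Warmuth, and J. Kivinen, ``Hedging structured concepts,'' \emph{COLT}, 2010.
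\bibitem{auer} P. Auer, N. Cesa-Bianchi, and C. Gentile, ``Adaptive and self-confident on-line learning algorithms,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, 1998.
\bibitem{flt} U. Feige, L. Lov\'asz, and P. Tetali, ``Approximating min sum set cover,'' \emph{Algorithmica}, 2004.
\bibitem{kpv} M. Kapralov, I. Post, and J. Vondr\'ak, ``Online submodular welfare maximization: Greedy is optimal,'' \emph{SODA}, 2013.
\bibitem{madow} W. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, 1949.
\bibitem{khot} S. Khot, R. Lipton, E. Markakis, and A. Mehta, ``Inapproximability results for combinatorial auctions with submodular utility functions,'' \emph{Algorithmica}, 2008.
\end{thebibliography}

\end{document}
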